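# A Renewal Proof of the First Hitting Time Formula for the Independence Metropolis Sampler

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Maciuca and Zhu on the *mean first hitting time* of a state for the Independence Metropolis Sampler (IMS). When the chain starts from the proposal probability, the first hitting time of a state has the same law as the gap between two consecutive acceptances of that state. Its mean is therefore the reciprocal of the stationary rate of such acceptances. The lower bound, the total variation upper bound and all cases of equality are read off from this rate term by term. The proof uses neither eigenvectors nor the fundamental matrix, and it extends to countable spaces.

Keywords: Coupling, First Hitting Time, Independence Metropolis Sampler, Kac's Formula, Renewal.

## 1 Introduction

The IMS explores a target probability $p=(p_1,\dots,p_n)$ by accepting or rejecting independent draws from a proposal probability $q=(q_1,\dots,q_n)$. When it is used to search for a state $i$, its cost is the first hitting time (f.h.t.) $\tau(i)$.

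Liu [5] found the eigenvalues $\lambda_i$ and the right eigenvectors of the IMS kernel, and the left eigenvectors follow from the work of Smith and Tierney [9]. Building on both, Maciuca and Zhu [6, Theorem 3.4] proved that the chain started from $q$ satisfies

$$E[\tau(i)]=\frac1{p_i(1-\lambda_i)},\qquad \frac1{\min\{p_i,q_i\}}\le E[\tau(i)]\le\frac1{\min\{p_i,q_i\}}\,\frac1{1-\|p-q\|_{TV}}.$$

Theirs is the only earlier proof we know. It writes the mean f.h.t. in terms of the fundamental matrix, expands that matrix spectrally, and inserts the two families of eigenvectors, after which a single term survives. The upper bound is then proved separately for $q_i\le p_i$ and for $q_i>p_i$.

Our proof uses two familiar ideas, both proved here in the form needed. The first is the argument behind Kac's recurrence formula [4]. The second is to drive two samplers with the same random numbers, as was done for convergence rates by Liu [5], Roberts and Rosenthal [8], and Deligiannidis, Jacob, Khribch and Wang [2]. Brown [1] also uses coupling to study the convergence of the IMS started from $q$. Acceptance times have been studied before as well: Mykland, Tierney and Yu [7] find regenerations among them, and Douc and Robert [3] describe the stationary law of the accepted values. What we add is the identification of $\tau(i)$ with the gap between acceptances of $i$.

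- In Section 2 we prove a form of Kac's formula.
- In Sections 3.1–3.3 we make the identification and deduce that
$$\frac1{E[\tau(i)]}=\sum_j\min\{p_iq_j,\;q_ip_j\}.$$
The whole theorem follows from this identity.
- In Section 4, which the main proof does not need, we treat countable spaces.

## 2 A general formula for mean waiting times

**Proposition 2.1 (after Kac).** *Let $A_1,A_2,\dots$ be events of the same probability $c>0$, at least one of which occurs almost surely. Let $T$ be a random variable with values in $\{1,2,\dots,\infty\}$ such that*

$$P(\text{none of }A_{m+1},\dots,A_{m+k}\text{ occurs}\mid A_m)=P(T>k),\qquad \forall m\ge1,\ k\ge0. \tag{2.1}$$

*Then $E[T]=1/c$.*

*Proof:* Splitting according to the last of $A_1,\dots,A_N$ that occurs gives

$$P(A_1\cup\dots\cup A_N)=\sum_{m=1}^N c\,P(T>N-m)=c\sum_{k=0}^{N-1}P(T>k).$$

As $N\to\infty$, this becomes $1=c\,E[T]$. □

## 3 Hitting times for the IMS

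### 3.1 The sampler

Let $p$ and $q$ be strictly positive probabilities on $\Omega=\{1,\dots,n\}$, and put $w_j=q_j/p_j$. Following [6], call a state $i$ *least-informed* if $w_i$ is minimal, *most-informed* if $w_i$ is maximal, and *exactly-informed* if $w_i=1$.

Take proposals $Y_1,Y_2,\dots$ with law $q$ and uniform variables $U_1,U_2,\dots$ on $(0,1)$, all independent. At step $m$, a chain in state $X_{m-1}=j$ *accepts* $Y_m$ if $U_m\le w_j/w_{Y_m}$. In that case $X_m=Y_m$, and otherwise $X_m=j$. A proposal $k$ is thus accepted from $j$ with probability $\alpha(j,k)=\min\{1,w_j/w_k\}$, and

$$p_j\,q_k\,\alpha(j,k)=\min\{p_jq_k,\;q_jp_k\}. \tag{3.1}$$

The right side is symmetric in $j$ and $k$. This is detailed balance, so $p$ is stationary.

Let $\lambda_i$ be the probability of a rejection from state $i$. Summing (3.1) gives

$$p_i(1-\lambda_i)=\sum_j\min\{p_iq_j,\;q_ip_j\}=:c_i. \tag{3.2}$$

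If the states are numbered so that $w_1\le\dots\le w_n$, then

$$\lambda_i=\sum_jq_j\,(1-\alpha(i,j))=\sum_{j\ge i}(q_j-w_ip_j).$$

These are exactly the numbers $\lambda_i$ of [6], including $\lambda_n=0$.

*Remark:* The proof does not use the spectral meaning of the $\lambda_i$, but we recall Liu's argument [5] for it. Let $\mathbf K$ be the transition matrix in the above numbering. Then $\mathbf K-\mathbf 1q$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. It sends $\mathbf 1$ to $0$, whereas $\mathbf K$ fixes $\mathbf 1$, and the two matrices induce the same map modulo constant vectors. So $\mathbf K$ has eigenvalues $1,\lambda_1,\dots,\lambda_{n-1}$.

The chain *started from $q$* accepts its first proposal unconditionally, so that $X_1=Y_1$, and follows the usual rule afterwards. For this chain we set

$$\tau(i)=\min\{m\ge1: X_m=i\}.$$

The initial draw counts as one step, as it does in [6, (2.1)].

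### 3.2 The renewal structure of the IMS

Fix a state $i$. Call step $m$ a *success* if $Y_m=i$ and this proposal is accepted, **even if the chain is already at $i$**. Then $\tau(i)$ is the time of the first success of the chain started from $q$.

**Lemma 3.1.** *When driven by the same $(Y_m,U_m)_{m\ge1}$, the chain started from $q$ and the chain started from $X_0=i$ have the same successes. In particular, the latter has its first success at time $\tau(i)$.*

*Proof:* Let $\sigma$ be the first $m$ with $w_{Y_m}\le w_i$. It is almost surely finite because $q_i>0$. No proposal before $\sigma$ equals $i$, so neither chain has a success before $\sigma$.

Both chains accept $Y_\sigma$. For the chain started from $q$ with $\sigma=1$, this holds by definition. In every other case, the state at time $\sigma-1$ is $i$ or one of $Y_1,\dots,Y_{\sigma-1}$. Its ratio is then at least $w_i\ge w_{Y_\sigma}$, so acceptance is certain.

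The two chains are now in the same state, and they make the same decisions from then on. □

### 3.3 Main result

**Theorem 3.2 (Maciuca and Zhu).** *For the IMS started from $q$ and every $i\in\Omega$:*

*i)* $\displaystyle E[\tau(i)]=\frac1{p_i(1-\lambda_i)}$;

*ii)* $\displaystyle \frac1{\min\{p_i,q_i\}}\le E[\tau(i)]\le\frac1{\min\{p_i,q_i\}}\,\frac1{1-\|p-q\|_{TV}}$,

*where $\|p-q\|_{TV}=\frac12\sum_j|p_j-q_j|$. The lower bound is attained if and only if $i$ is least-informed or most-informed. The upper bound is attained if and only if $i$ is exactly-informed.*

*Proof:* *i)* Run the chain from $X_0\sim p$, independent of the $(Y_m,U_m)$, and let $A_m$ be the event that step $m$ is a success. By stationarity and (3.1),

$$P(A_m)=\sum_jp_j\,q_i\,\alpha(j,i)=c_i .$$

Some $A_m$ occurs almost surely, because the events $\{Y_m=i,\ U_m\le\min_jw_j/w_i\}\subset A_m$ are independent and have the same positive probability.

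The event $A_m$ forces $X_m=i$ and is independent of the draws after step $m$. Lemma 3.1, applied to those draws, therefore gives (2.1) with $T=\tau(i)$. By Proposition 2.1, $E[\tau(i)]=1/c_i$, which is *i)* by (3.2).

*ii)* The $j$th term $\min\{p_iq_j,q_ip_j\}$ of $c_i$ is at most $p_iq_j$, at most $q_ip_j$, and at least $\min\{p_i,q_i\}\min\{p_j,q_j\}$. Sum over $j$ and use $\sum_j\min\{p_j,q_j\}=1-\|p-q\|_{TV}$ to get

$$\min\{p_i,q_i\}\,\bigl(1-\|p-q\|_{TV}\bigr)\le c_i\le\min\{p_i,q_i\}. \tag{3.3}$$

Taking reciprocals gives *ii)*.

Equality on the right of (3.3) means that $c_i=p_i$ or $c_i=q_i$. Term by term, the first says that $w_j\le w_i$ for all $j$, and the second that $w_j\ge w_i$ for all $j$. On the left of (3.3), equality holds in every term if $p_i=q_i$, and it fails in the term $j=i$ otherwise. □

## 4 Countable spaces

Finiteness entered the proof only in showing that a success eventually occurs. That step can be done without it.

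**Corollary 4.1.** *Theorem 3.2 holds for strictly positive $p$ and $q$ on a countable space, with $\lambda_i$ the probability of a rejection from $i$.*

*Proof:* Let $S$ be the time of the first success of the stationary chain, and let $0<\varepsilon\le w_i$. From state $j$, a success has probability $q_i\alpha(j,i)=p_i\min\{w_i,w_j\}$. Hence

$$P(S=m)\ge p_i\varepsilon\,P(S\ge m,\ w_{X_{m-1}}\ge\varepsilon)\ge p_i\varepsilon\Bigl(P(S=\infty)-\sum_{j:\,w_j<\varepsilon}p_j\Bigr).$$

The left side tends to $0$ as $m\to\infty$, so $P(S=\infty)\le\sum_{j:\,w_j<\varepsilon}p_j$. Letting $\varepsilon\to0$ gives $P(S=\infty)=0$. The rest of the proof is unchanged. □

*Example:* Maciuca and Zhu motivate their study with two slightly shifted Gaussians. For a version on $\mathbb Z$, take $p_j\propto e^{-j^2/(2s^2)}$ and $q_j=p_{j-1}$, so that $\inf_jw_j=0$. Here $\|p-q\|_{TV}=\sum_{j\le0}(p_j-p_{j-1})=p_0$. The mean f.h.t. of the mode therefore satisfies

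$$\frac1{q_0}\le E[\tau(0)]\le\frac1{q_0(1-p_0)}.$$

## 5 Conclusion

As far as future acceptances of $i$ are concerned, being at $i$ is the same as starting afresh from $q$. These acceptances thus form a renewal process whose gaps are distributed as $\tau(i)$ and whose rate is $p_i(1-\lambda_i)$. This explains why only one eigenvalue appears in the formula of Maciuca and Zhu: it enters as the rejection probability at the state being sought.
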